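# From Finite to Unique Low-Rank Matrix Completion: How Many Entries Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the observed entries of a generic $m\times n$ matrix of rank $r\ge2$ leave finitely many completions. We ask how many more entries must be observed to leave only one. With $k=\min(m,n)-r$, we show that the worst case lies between $\lfloor(k+2)/4\rfloor$ and $k/4+4r^2$. This determines it up to an additive constant in every fixed rank. A randomized polynomial-time algorithm finds the additional positions from the mask alone. If they must come from a prescribed set, the worst case is exactly $\lfloor k/2\rfloor$. As a consequence, we determine the largest size of a minimal uniquely completable mask for $r\ge3$ and sufficiently many columns.

## 1. Introduction

Whether a generic low-rank matrix can be reconstructed from some of its entries depends only on their positions, the *mask* (Király & Tomioka, 2012). A mask is *generically finite* if it leaves finitely many completions, and *generically injective* if it leaves one. Finiteness can be read off a Jacobian, but reconstruction requires injectivity.

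After their Example 2.16, Király and Tomioka remark that one suitable additional entry turns finiteness into injectivity. They suggest that their necessary and sufficient conditions might therefore be only one entry apart. We show that the remark holds when $\min(m,n)\le r+3$ and fails whenever $r\ge2$ and $\min(m,n)\ge r+6$. Our main purpose is to find what should replace it, a question which does not seem to have been studied.

The closest earlier work comes from two directions. In matrix completion, a stress of rank $k=\min(m,n)-r$ certifies that a finite mask is injective (Singer & Cucuringu, 2010; Király et al., 2015), following (Connelly, 2005). This certificate is not necessary (Gortler et al., 2019, Section 7.3). For masks with $r+1$ entries per column, (Pimentel-Alarcón et al., 2016) pass from finiteness to injectivity using $m-r$ further *columns*. The general theory of injective masks is developed in (Nicklasson & Tsakiris, 2025).

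In rigidity theory, (Garamvölgyi & Jordán, 2023) bound the size of minimally globally rigid graphs by selecting fundamental stresses. Transferred to matrices, their argument shows that $k$ additional entries suffice. (Dewar et al., 2026) bound the number of edges needed to make a rigid graph globally rigid in terms of its number of realisations. In the plane, (Király & Mihálykó, 2022) solve that augmentation problem exactly. They use the combinatorial characterization of planar global rigidity, which has no known counterpart for matrices of rank at least two.

Our contributions are:

- The worst-case number of entries separating finiteness from injectivity, $k/4+O(r^2)$, with the optimal constant $1/4$.
- An algorithm which finds such entries by linear algebra, without computing any of the possibly exponentially many completions.
- The exact answer $\lfloor k/2\rfloor$ for entries from a prescribed set, and a sharp bound on the size of minimal injective masks.

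We illustrate the ideas in rank two. If $\Pi$ is a $4\times4$ projection of rank two, then $\Pi$ and $\Pi-I$ both have rank two and differ only on the diagonal. Now glue three $4\times4$ masks, each missing one entry per row and column, along a common corner:

$$
\left(\begin{array}{cc|cc|cc|cc}
1&1&0&1&0&1&0&1\\
1&1&1&0&1&0&1&0\\ \hline
0&1&1&1&0&0&0&0\\
1&0&1&1&0&0&0&0\\ \hline
0&1&0&0&1&1&0&0\\
1&0&0&0&1&1&0&0\\ \hline
0&1&0&0&0&0&1&1\\
1&0&0&0&0&0&1&1
\end{array}\right).
$$

Each block can be completed in two ways, independently of the others. A new entry sees at most one block through its row and one through its column, so a single entry is not enough. In such examples an ambiguity costs two rows, and an entry resolves at most two ambiguities. This accounts for the constant $1/4$.

A general mask has no visible blocks. Instead, we keep track of a subspace containing the columns of all remaining completions. Every informative entry lowers its dimension by at least two. We then split the stress of an entry into a row part and a column part, and show that when the parts are independent, one entry enforces both. This lowers the dimension by at least four. A counting argument shows that such a gain can be arranged for all but $O(r^2)$ of the chosen entries.

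## 2. Theory of Mask Augmentation

### 2.1. The Problem

Throughout, $2\le r\le m\le n$ and $k=m-r$. The variety $\mathcal M$ of complex $m\times n$ matrices of rank at most $r$ is irreducible of dimension $d=r(m+n-r)$.

**Definition 2.1.** A matrix $A\in\mathcal M$ is *generic* if its entries generate a field of transcendence degree $d$ over $\mathbb Q$. A *mask* is a set $\Omega\subseteq[m]\times[n]$. An *$\Omega$-completion* of $A$ is a matrix in $\mathcal M$ which agrees with $A$ on $\Omega$. The mask is *generically finite* if a generic $A$ has finitely many $\Omega$-completions, and *generically injective* if it has only one.

Non-generic matrices form a null set. Both properties can be checked at any one generic matrix, since they are constructible conditions over $\mathbb Q$. Any $r$ rows of a generic matrix are linearly independent, and so are any $r$ columns.

**Problem 2.2.** For a generically finite mask $\Omega$, let $a(\Omega)$ be the least size of a set $H$ such that $\Omega\cup H$ is generically injective. What is the maximum $a(m,n,r)$ of $a(\Omega)$?

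**Theorem 2.3.** *We have*
$$
\left\lfloor\frac{k+2}{4}\right\rfloor\ \le\ a(m,n,r)\ \le\ \min\left\{\left\lfloor\frac k2\right\rfloor,\ \frac k4+4r^2\right\}.
$$
*A set $H$ within the upper bound can be computed from $\Omega$ in randomized polynomial time.*

**Theorem 2.4.** *Let $\Omega\subseteq\Omega'$, with $\Omega$ generically finite and $\Omega'$ generically injective.*

(i) *There is $H\subseteq\Omega'$ with $\#H\le\lfloor k/2\rfloor$ such that $\Omega\cup H$ is generically injective. This is sharp for all $m,n,r$.*

(ii) *An inclusion-minimal generically injective mask has at most $d+\lfloor k/2\rfloor$ entries. This is sharp if $r\ge3$ and $n\ge(2r+1)\lfloor k/2\rfloor+r$.*

We prove the upper bounds in this section and the lower bounds in Section 3.

### 2.2. Stresses: Two Dimensions per Entry

**Notations 2.5.** Fix a generically finite mask $\Omega$ and a generic matrix $A=(a_{ij})$. The observed entries have transcendence degree $d$, so we may fix $\Omega_0\subseteq\Omega$ indexing $d$ algebraically independent entries. The $\Omega_0$-completions of $A$ are called *candidates*.

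Write $A=UV$, where $V$ consists of the first $r$ rows of $A$ and the top $r\times r$ block of $U$ is the identity. The rows of $U$ are $u_i$ and the columns of $V$ are $v_j$, so $a_{ij}=u_iv_j$. The tangent space of $\mathcal M$ at $A$ is $T_A=\{XV+UY\}$, of dimension $d$.

A candidate $A'$ has $d$ algebraically independent entries and is therefore generic. We use the same notation for it, with primes.

**Lemma 2.6.** *Let $A'$ be a candidate.*

(i) *Restriction to $\Omega_0$ maps both $T_A$ and $T_{A'}$ bijectively onto $\mathbb C^{\Omega_0}$.*

(ii) *Let $g$ be a rational function over $\mathbb Q$ which is defined at $(A,A')$ and vanishes there. Then its derivative vanishes in every direction $(\dot A,\dot A')\in T_A\times T_{A'}$ such that $\dot A$ and $\dot A'$ agree on $\Omega_0$.*

*Proof.* The entries $a_p$, $p\in\Omega_0$, are a transcendence basis of $\mathbb Q(A,A')$. Hence each $\partial/\partial a_p$ extends to a derivation $\partial_p$ of this field. Differentiating $A=UV$ and $A'=U'V'$ gives $\partial_pA\in T_A$ and $\partial_pA'\in T_{A'}$. Both restrict to the $p$-th unit vector of $\mathbb C^{\Omega_0}$, which proves (i).

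By (i), the pairs $(\partial_pA,\partial_pA')$ span the directions in (ii). Applying $\partial_p$ to $g(A,A')=0$ proves (ii). □

**Definition 2.7.** Put $\langle X,Y\rangle=\sum_{ij}X_{ij}Y_{ij}$. A *stress* of $A$ is an $m\times n$ matrix $\omega$ orthogonal to $T_A$. Equivalently, $\omega^\top A=0$ and $A\omega^\top=0$.

By Lemma 2.6(i), every matrix $X$ agrees outside $\Omega_0$ with a unique stress of $A$, which we denote by $\omega[X]$. For a position $p=(i,j)$, put $\omega_p=\omega_{ij}=\omega[e_ie_j^\top]$.

For a candidate $A'$, the difference $A'-A$ vanishes on $\Omega_0$. Therefore
$$
\langle\omega[X],A'\rangle=\langle X,A'-A\rangle,\qquad\text{and in particular}\qquad\langle\omega_p,A'\rangle=a'_p-a_p.\tag{1}
$$

The next lemma is the argument of (Connelly, 2005) in our setting.

**Lemma 2.8.** *If a candidate $A'$ satisfies $a'_p=a_p$, then $\omega_p$ is also a stress of $A'$.*

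*Proof.* Given $\dot A'\in T_{A'}$, let $\dot A\in T_A$ agree with it on $\Omega_0$. By Lemma 2.6(ii), they also agree at $p$. Since $\omega_p$ is supported on $\Omega_0\cup\{p\}$, we get $\langle\omega_p,\dot A'\rangle=\langle\omega_p,\dot A\rangle=0$. □

**Lemma 2.9.** *Let $X$ be supported in one column, let $\omega=\omega[X]$, and let $A'$ be a candidate. If $\langle\omega,A'\rangle\ne0$, then $\omega^\top A'$ has rank at least two.*

*Proof.* Let $X$ be supported in column $j$, and put $N=\omega^\top A'$. For $t\ne j$, column $t$ of $\omega$ is supported in $\Omega_0$, so $N_{tt}=(\omega^\top A)_{tt}=0$. The trace of $N$ is $\langle\omega,A'\rangle\ne0$. Thus $N$ has exactly one nonzero diagonal entry.

Suppose that $N=xy^\top$ with $x,y\neq0$. From $A\omega^\top=0$ we get $Ax=0$, so $x$ has at least $r+1$ nonzero coordinates. The vector $y$ lies in the row space of the generic matrix $A'$, so it has at most $r-1$ zero coordinates. Hence $x_ty_t\ne0$ for at least two indices $t$, a contradiction. □

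**Definition 2.10.** Let $L\subseteq\mathbb C^m$ be a subspace. We regard $y\in\mathbb C^m$ as the linear form $x\mapsto y^\top x$. Let $S_L(\omega)\subseteq L^*$ be spanned by the restrictions to $L$ of the columns of $\omega$, and put $\operatorname{rk}_L\omega=\dim S_L(\omega)$.

A pair $(H,L)$ is *valid* if $L$ contains the column space of every $(\Omega\cup H)$-completion of $A$. We use two operations on such pairs:

- To *cut by* $\omega$, replace $L$ by $L\cap\ker\omega^\top$. This lowers $\dim L$ by $\operatorname{rk}_L\omega$.
- To *process* a position $p$, add $p$ to $H$ if $\operatorname{rk}_L\omega_p\ge2$, and then cut by $\omega_p$ whether or not $p$ was added.

A valid pair has $\dim L\ge r$. Our starting point is $L_0=\bigcap_{p\in\Omega}\ker\omega_p^\top$, the analogue of the shared stress kernel of (Gortler et al., 2010). The pair $(\emptyset,L_0)$ is valid by Lemma 2.8. Put $\delta=\dim L_0-r$, so that $\delta\le k$.

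**Proposition 2.11.** *Processing a position preserves validity.*

*Proof.* If $p$ is added to $H$, this is Lemma 2.8. Otherwise, $\omega_p^\top A'$ has rank at most one for every $(\Omega\cup H)$-completion $A'$. By Lemma 2.9 and (1), we have $a'_p=a_p$, and Lemma 2.8 applies again. □

*Proof of the upper bounds in Theorem 2.4.* Start from $(\emptyset,L_0)$ and process all positions of $\Omega'$. Each addition to $H$ lowers $\dim L$ by at least two, so $\#H\le\lfloor k/2\rfloor$. In the end, every $(\Omega\cup H)$-completion $A'$ satisfies $\omega_p^\top A'=0$ for all $p\in\Omega'$. By (1), it agrees with $A$ on $\Omega'$, so $A'=A$. This proves (i). For (ii), apply (i) to a generically finite submask with $d$ entries. □

### 2.3. Splitting a Stress: Four Dimensions per Entry

**Notations 2.12.** For $i,j>r$, write $v_j=\sum_{t\le r}c_{tj}v_t$, and put
$$
\lambda_i=e_i-\sum_{s\le r}u_{is}e_s\in\mathbb C^m,\qquad \mu_j=e_j-\sum_{t\le r}c_{tj}e_t\in\mathbb C^n.
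$$
These vectors form bases of the left and right kernels of $A$. We split $\omega_{ij}=P_{ij}+Q_{ij}$ into a *row part* and a *column part*:
$$
P_{ij}=\omega[\lambda_ie_j^\top],\qquad Q_{ij}=\omega[(e_i-\lambda_i)e_j^\top]=\sum_{s\le r}u_{is}\,\omega_{sj}.\tag{2}
$$
Lemma 2.9 applies to both parts.

Call $L$ *framed* if $\omega_{st}^\top L=0$ for all $s,t\le r$. The matrix $\lambda_i\mu_j^\top$ is a stress, so it equals $\omega[\lambda_i\mu_j^\top]$. Substituting $e_j=\mu_j+\sum_tc_{tj}e_t$ in (2), we obtain, for framed $L$,
$$
x^\top P_{ij}=x^\top\Big(\lambda_i\mu_j^\top+\sum_{t\le r}c_{tj}\,\omega_{it}\Big)\qquad\text{for all }x\in L.\tag{3}
$$

For a candidate $A'$ and fixed $i,j>r$, put $\alpha=u'_i-u_i$ and $\beta=v'_j-v_j$. By (1),
$$
\langle P_{ij},A'\rangle=\alpha v'_j,\qquad\langle Q_{ij},A'\rangle=u_i\beta.\tag{4}
$$
The key observation is that neither number can vanish if both the row and the column have moved.

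**Lemma 2.13.** *If $\alpha v'_j=0$ or $u_i\beta=0$, then $\alpha=0$ or $\beta=0$.*

*Proof.* Let $h$ be any $r\times r$ matrix. The curves
$$
A(\varepsilon)=(U+\varepsilon U'h)V,\qquad A'(\varepsilon)=U'(V'+\varepsilon hV)
$$
lie in $\mathcal M$ and have the same velocity $U'hV$. So Lemma 2.6(ii) applies to this pair of velocities.

The factorization of $A'(\varepsilon)$ is already normalized as in Notations 2.5. The normalized factors of $A(\varepsilon)$ are $(U+\varepsilon U'h)(I+\varepsilon h)^{-1}$ and $(I+\varepsilon h)V$. At $\varepsilon=0$ we therefore have
$$
\dot u_i=\alpha h,\qquad\dot u'_i=0,\qquad\dot v_j=\dot v'_j=hv_j.
$$
The derivative of $u_i\beta$ is thus $\alpha h\beta$. The derivative of $\alpha v'_j$ is $-\alpha hv'_j+\alpha hv_j=-\alpha h\beta$.

Both $u_i\beta$ and $\alpha v'_j$ are rational functions of $(A,A')$ over $\mathbb Q$. If either vanishes, then $\alpha h\beta=0$ for every $h$, which forces $\alpha=0$ or $\beta=0$. □

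It follows that each part behaves like the stress of an actual entry.

**Lemma 2.14.** *Let $L$ be framed, let $A'$ be a candidate with column space in $L$, and let $\omega$ be $P_{ij}$ or $Q_{ij}$. If $\langle\omega,A'\rangle=0$, then $\omega^\top A'=0$.*

*Proof.* Since $L$ is framed, (1) gives $v'_t=v_t$ for $t\le r$. By (4) and Lemma 2.13, at least one of the following cases occurs.

- If $\alpha=0$, then $\lambda_i^\top A'=\alpha V'=0$, and $a'_{it}=a_{it}$ for $t\le r$. Lemma 2.8 and (3) give $P_{ij}^\top A'=0$.
- If $\beta=0$, then $a'_{sj}=a_{sj}$ for $s\le r$. Lemma 2.8 and (2) give $Q_{ij}^\top A'=0$.

So one of the two parts annihilates $A'$. If it is $\omega$, we are done. Otherwise both parts have zero pairing with $A'$, so $a'_{ij}=a_{ij}$ by (1). Then $\omega_{ij}^\top A'=0$ by Lemma 2.8, and subtracting the other part gives $\omega^\top A'=0$. □

**Proposition 2.15.** *Let $(H,L)$ be valid, with $L$ framed, and let $i,j>r$.*

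(i) *If $P_{ij}$ or $Q_{ij}$ has rank one on $L$, then cutting by it preserves validity.*

(ii) *If $S_L(P_{ij})\cap S_L(Q_{ij})=0$, then adding $(i,j)$ to $H$ and cutting by both $P_{ij}$ and $Q_{ij}$ preserves validity.*

*Proof.* Part (i) follows from Lemmas 2.9 and 2.14.

For (ii), let $A'$ be an $(\Omega\cup H)$-completion with $a'_{ij}=a_{ij}$. By Lemma 2.8, $\omega_{ij}$ is a stress of $A'$, so
$$
P_{ij}V'^\top=-Q_{ij}V'^\top.
$$
Each column of this matrix restricts to an element of $S_L(P_{ij})\cap S_L(Q_{ij})$, and hence vanishes on $L$. The columns of $U'$ lie in $L$, so $U'^\top Q_{ij}V'^\top=0$. Taking the trace gives $\langle Q_{ij},A'\rangle=0$.

Lemma 2.14 now gives $Q_{ij}^\top A'=0$. Since $\omega_{ij}^\top A'=0$, we also have $P_{ij}^\top A'=0$. □

### 2.4. An Augmentation Algorithm

For $i,j>r$, define the subspaces of $L^*$
$$
R_i(L)=S_L(\lambda_i)+\sum_{t\le r}S_L(\omega_{it}),\qquad C_j(L)=\sum_{s\le r}S_L(\omega_{sj}).
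$$
For framed $L$, equations (2) and (3) give
$$
S_L(P_{ij})\subseteq R_i(L),\qquad S_L(Q_{ij})\subseteq C_j(L).\tag{5}
$$

---

**Algorithm 1** Augmentation to an injective mask.

*Input:* A generically finite mask $\Omega$.
*Output:* A set $H$ such that $\Omega\cup H$ is generically injective.

1. Set $H=\emptyset$ and $L=L_0$.
2. Process the $r^2$ positions $(s,t)$ with $s,t\le r$.
3. While $C_j(L)\ne0$ for some $j>r$, perform the first applicable step:
   - (a) If some $P_{ij}$ or $Q_{ij}$ has rank one on $L$, cut by it.
   - (b) If some $\omega_p$ has rank at least four on $L$, process $p$.
   - (c) If for some $i,j>r$ the spaces $S_L(P_{ij})$ and $S_L(Q_{ij})$ are nonzero and intersect trivially, add $(i,j)$ to $H$ and cut by both parts.
   - (d) Choose $j>r$ with $C_j(L)\ne0$, and process $(1,j),\dots,(r,j)$.
4. Return $H$.

---

**Theorem 2.16.** *Algorithm 1 is correct, and its output satisfies*
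$$
\#H\le\min\{\delta/2,\ \delta/4+4r^2\}.
$$
*It can be implemented in randomized polynomial time.*

*Proof.* **Correctness.** After line 2, the space $L$ is framed. By Propositions 2.11 and 2.15, the pair $(H,L)$ stays valid. Each pass through the loop lowers $\dim L$, so the algorithm stops.

At that point all $C_j(L)$ vanish. By (1), every $(\Omega\cup H)$-completion $A'$ then has $V'=V$. Hence $A'-A=(U'-U)V$ lies in $T_A$ and vanishes on $\Omega_0$. Lemma 2.6(i) gives $A'=A$.

**Size.** An addition to $H$ in step (b) lowers $\dim L$ by at least four. So does an addition in step (c): both parts have rank at least two, because (a) did not apply, and their spans are independent.

Let $\nu$ be the number of other additions, made in line 2 or step (d). Each of them lowers $\dim L$ by at least two. Hence
$$
\#H\le\delta/2\qquad\text{and}\qquad\#H\le\delta/4+\nu/2.
$$
It remains to prove that $\nu\le8r^2$.

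Call an execution of step (d) a *round*. Let $1,\dots,T$ be the rounds which start with $\dim L\ge r+2r^2$. All later rounds together add at most $r^2$ positions, so
$$
\nu\le2r^2+rT.\tag{6}
$$

We may assume $T\ge1$. Let $L_\tau$ be the space at the start of round $\tau$, and let $j_\tau$ be the chosen column. These columns are distinct, since $C_{j_\tau}(L)=0$ after round $\tau$.

The forms $\lambda_i$ cut out the column space of $A$, so at least $\dim L_T-r\ge2r^2$ of them are nonzero on $L_T$. Fix a set $Z$ of $2r^2$ such indices $i$.

Step (c) does not apply at the start of a round. By (5), each pair $(i,\tau)\in Z\times[T]$ is therefore of at least one of three types.

*Type 1: $Q_{ij_\tau}$ vanishes on $L_\tau$.* For fixed $\tau$, this holds for at most $r-1$ indices $i$. Indeed, any $r$ of the $u_i$ are independent, so $r$ such indices would give $C_{j_\tau}(L_\tau)=0$ by (2).

*Type 2: $P_{ij_\tau}$ vanishes on $L_\tau$.* For fixed $i$, this holds in at most $r$ rounds. Otherwise $P_{ij}$ vanishes on $L_T$ for $r+1$ distinct columns $j$. For these columns, choose $\gamma_j$, not all zero, with $\sum_j\gamma_jc_{tj}=0$ for all $t\le r$. By (3), the matrix $\lambda_i(\sum_j\gamma_j\mu_j)^\top$ vanishes on $L_T$. This is impossible, since the $\mu_j$ are independent and $i\in Z$.

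*Type 3: $R_i(L_\tau)\cap C_{j_\tau}(L_\tau)\ne0$.* A nonzero form in this intersection vanishes on $L$ after the round. So $\dim R_i(L)$, which never increases, drops during the round. Step (b) did not apply at the start of round 1, so $\dim R_i(L_1)\le3r+1$. For fixed $i$, this type therefore occurs in at most $3r+1$ rounds.

Counting the pairs gives
$$
2r^2T\le(r-1)T+2r^2(4r+1).
$$
Since $(4r+4)(2r^2-r+1)>2r^2(4r+1)$, it follows that $T\le4r+3$. By (6), we get $\nu\le6r^2+3r\le8r^2$.

**Running time.** Choose $\Omega_0$ greedily from the rows of the Jacobian, and break all ties lexicographically. Every decision is then made by computing ranks of submatrices of the Jacobian, or of concatenations of the matrices $\omega_p$, $P_{ij}$ and $Q_{ij}$. There are polynomially many such computations.

By Cramer's rule, the matrices involved have a common denominator, and numerators, of polynomial degree in the $d$ free entries of $U$ and $V$. The run is thus the same for all generic $A$. It is reproduced at every point where a certain nonzero polynomial of polynomial degree does not vanish.

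A nonzero polynomial of degree $D$ vanishes at a uniformly random point of $[M]^d$ with probability at most $D/M$ (Schwartz, 1980). It therefore suffices to choose the free entries as random integers from a polynomially large range and to compute exactly. □

Since $\delta\le k$, this proves the upper bound in Theorem 2.3.

## 3. Tightness of the Bounds

Put $q=\lfloor k/2\rfloor$, and let $B_t=\{r+2t-1,\,r+2t\}$ for $t=1,\dots,q$. We use the following fact from (Király & Tomioka, 2012, Example 2.16): a generic $4\times4$ matrix of rank two, observed off the diagonal, has exactly two completions.

**Proposition 3.1.** *There is a mask $\Omega$ with $d$ entries and exactly $2^q$ generic completions such that $a(\Omega)\ge\lceil q/2\rceil=\lfloor(k+2)/4\rfloor$. Moreover, there is a set of $q$ positions which makes $\Omega$ generically injective, while no proper subset does.*

*Proof.* Observe the corner $[r]\times[r]$. For each $t$, observe the square submatrix with rows and columns $[r]\cup B_t$, called *block $t$*, except for the four positions
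$$
(1,\,r+2t-1),\quad(2,\,r+2t),\quad(r+2t-1,\,1),\quad(r+2t,\,2).
$$
Observe each remaining row in the first $r$ columns, and each remaining column in the first $r$ rows. This gives $d$ entries.

In block $t$, rows and columns $3,\dots,r$ are fully observed. The Schur complement with respect to them is a generic $4\times4$ matrix of rank two, with one unknown entry in each row and column. So each block has exactly two completions.

A matrix in $\mathcal M$ with a given invertible corner is determined by the rest of its first $r$ rows and columns, and these may be chosen freely. The blocks can therefore be completed independently, which gives $2^q$ completions.

Switching only block $t$ changes only entries whose row or column lies in $B_t$. If $\Omega\cup H$ is generically injective, then $H$ must contain such an entry for every $t$. One position serves at most two values of $t$, so $\#H\ge\lceil q/2\rceil$.

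For the last claim, choose in each block one position at which its two completions differ. That entry decides its own block and is unaffected by the others. □

This completes the proofs of Theorems 2.3 and 2.4(i).

**Remark 3.2.** If $A$ is real, then the second completion of each block is real, because complex conjugation preserves the set of two completions and fixes the first. The lower bounds therefore also hold when only real completions are counted.

The $r$-closable masks of (Király & Tomioka, 2012) are generically injective. So the masks above also need at least $\lfloor(k+2)/4\rfloor$ further entries to become $r$-closable.

For Theorem 2.4(ii), we need a block in which no entry can be spared.

**Lemma 3.3.** *Let $r\ge3$. Consider an $(r+2)\times(2r+1)$ mask in which every column omits exactly one row, and five rows are omitted $r-1,\ r-1,\ 1,\ 1,\ 1$ times respectively. This mask is generically injective. Any $2r$ of its columns form a mask which is generically finite but not generically injective.*

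*Proof.* Take $2r$ of the columns, and suppose that $b_s$ of them omit row $s$. Up to order, the nonzero $b_s$ are
$$
(r-1,r-1,1,1)\qquad\text{or}\qquad(r-1,r-2,1,1,1).
$$
The number of observed entries is $2r(r+1)$, which is the dimension of the corresponding determinantal variety. Give these entries algebraically independent values.

For $b_s>0$, let $N_s\subseteq\mathbb C^{r+2}$ be spanned by $e_s$ and the $b_s$ columns omitting row $s$, filled with zeros. An $r$-dimensional space $W$ with $e_s\notin W$ contains completions of these columns exactly when $\dim(W\cap N_s)\ge b_s$. Equivalently, $W^\perp$ meets $N_s^\perp$ nontrivially. This is the special Schubert condition $\sigma_{b_s}$ on $W^\perp\in\operatorname{Gr}(2,r+2)$.

Since $r+2\ge5$, five general vectors can be moved to unit vectors by a linear automorphism. Hence the flags $\langle e_s\rangle\subset N_s$ are in general position. In characteristic zero, general translates of subvarieties of a homogeneous space meet properly and generically transversally (Kleiman, 1974). So the Schubert conditions have exactly $\prod_s\sigma_{b_s}$ distinct solutions, and no solution $W$ contains one of the $e_s$. By Pieri's rule, this number is $2$ in the first case and $3$ in the second.

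The data have no completion of rank less than $r$, so distinct solutions give distinct completions. Thus the restriction map is dominant between varieties of equal dimension, and has degree at least two. This proves the second claim.

Now let $A$ be a generic matrix with $2r+1$ columns and column space $W$. Let $W'$ be the column space of a wrong completion of its first $2r$ columns. Lemma 2.9 gives a stress which vanishes on $W$ and has rank at least two on $W'$. Hence $W+W'=\mathbb C^{r+2}$.

The projections of $W$ and $W'$ to the $r+1$ rows observed in the last column are therefore distinct hyperplanes. There are finitely many such $W'$, and they depend only on the first $2r$ columns. The last column is a generic vector of $W$, so it excludes them all. □

*Proof of sharpness in Theorem 2.4(ii).* For each $t\le q$, place the mask of Lemma 3.3 on the rows $[r]\cup B_t$ and on $2r+1$ columns of its own. Observe all other columns in the rows $[r]$. If $k$ is odd, also observe $r$ of these other columns in row $m$. The number of entries is
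$$
rn+(2r+1)q+r(k-2q)=d+q.
$$

By Lemma 3.3, block $t$ determines $u_i$ for $i\in B_t$. If $k$ is odd, the $r$ entries in the last row determine $u_m$. So $U$ is determined, and then so is every column. The mask is generically injective.

Now delete an entry from a column of block $t$. The other $2r$ columns of the block have a wrong completion. Use it to replace the rows $u_i$, $i\in B_t$, and keep the other rows of $U$. The damaged column has only $r$ entries left, and the corresponding rows of the new factor are independent, so this column can still be completed. Columns outside the block are unaffected. Thus injectivity is lost.

Deleting any other entry leaves either a column with $r-1$ entries or only $r-1$ linear conditions on $u_m$. In both cases there are infinitely many completions. Hence the mask is minimal. □

## 4. Conclusion

In every fixed rank $r\ge2$, passing from finitely many completions to a unique one takes $\min(m,n)/4+O(r^2)$ additional entries in the worst case, and linear algebra on the mask finds them. When the available positions are prescribed, the worst case is exactly $\lfloor(\min(m,n)-r)/2\rfloor$.

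We have not determined $a(m,n,r)$ exactly. Our upper bound improves on $k/2$ only when $k>16r^2$, and below that range the bounds differ by a factor of up to two. The first undecided cases are $k=4$ and $k=5$, where the answer is one or two. We know of no mask which needs more than $\lfloor(k+2)/4\rfloor$ additional entries.

## References

Connelly, R. Generic global rigidity. *Discrete Comput. Geom.* 33, 2005.

Dewar, S., Nixon, A., and Smith, B. The $d$-dimensional realisation number of a rigid graph. arXiv:2602.20766, 2026.

Garamvölgyi, D. and Jordán, T. Minimally globally rigid graphs. *European J. Combin.* 108, 2023. arXiv:2202.11617.

Gortler, S. J., Healy, A. D., and Thurston, D. P. Characterizing generic global rigidity. *Amer. J. Math.* 132, 2010.

Gortler, S. J., Theran, L., and Thurston, D. P. Generic unlabeled global rigidity. *Forum Math. Sigma* 7, 2019. arXiv:1806.08688.

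Király, C. and Mihálykó, A. Globally rigid augmentation of rigid graphs. *SIAM J. Discrete Math.* 36, 2022.

Király, F. and Tomioka, R. A combinatorial algebraic approach for the identifiability of low-rank matrix completion. *ICML*, 2012. arXiv:1206.6470.

Király, F., Theran, L., and Tomioka, R. The algebraic combinatorial approach for low-rank matrix completion. *J. Mach. Learn. Res.* 16, 2015. arXiv:1211.4116.

Kleiman, S. L. The transversality of a general translate. *Compositio Math.* 28, 1974.

Nicklasson, L. and Tsakiris, M. C. The determinantal matroid. arXiv:2502.18222, 2025.

Pimentel-Alarcón, D. L., Boston, N., and Nowak, R. D. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.* 10, 2016. arXiv:1503.02596.

Schwartz, J. T. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.

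Singer, A. and Cucuringu, M. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* 31, 2010.
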